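\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Black-Box Variational Inference Needs No Projection:\\ High-Probability Rates and a Sharp Stepsize Threshold for Plain SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the original form of Gaussian black-box variational inference: plain stochastic gradient descent on a mean and an unconstrained triangular scale factor. The objective is singular where a diagonal entry of the factor vanishes, and existing guarantees add a projection or a proximal step to avoid this set. We prove that neither is needed. For every target with a smooth log-density, stepsizes of order $T^{-1/2}$ keep all $T$ iterates away from the singularity with high probability. For log-concave targets the admissible order is $T^{-1/3}$, and this threshold is sharp up to logarithms. One curvature-free schedule then gives a last-iterate rate of $\tO(1/\sqrt T)$ for log-concave targets and $\tO(1/T)$ for strongly log-concave ones. Started at the mode of a $d$-dimensional target with condition number $\kappa$, the algorithm reaches excess KL divergence $\varepsilon$ with $\tO(d^2\kappa/\varepsilon+d\kappa^{3/2})$ gradients. This improves on the $\tO(d^2\kappa^2/\varepsilon)$ bound known for the projected and proximal variants. No such guarantee holds in expectation, because the expected divergence is infinite even for a standard Gaussian target.
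\end{abstract}

\section{Introduction}

Black-box variational inference (BBVI) fits a Gaussian to a posterior by running stochastic gradient descent (SGD) on the Kullback--Leibler (KL) divergence. It is a standard inference method in probabilistic programming. In the form proposed by \citet{titsias}, the Gaussian is $\mathcal N(m,CC^\top)$ with $C$ lower triangular. Each step draws one point, evaluates one gradient of the log-density, and updates $(m,C)$ without any constraint. The full-rank version of automatic differentiation variational inference uses the same unconstrained parameters \citep{advi}.

To our knowledge, the convergence of this recursion has remained open, even for smooth and strongly log-concave targets. The entropy contributes a term $1/C_{ii}$ to the gradient, so the objective is not smooth. The noise is unbounded, so a step can land a diagonal entry next to zero, and the following step is then enormous. The existing theory avoids this event by changing the algorithm. It projects $C$ onto a safe set, treats the entropy by a proximal step, or passes the diagonal through a nonlinear map \citep{domke20,dgg,kim23}.

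\paragraph{Expectation and high probability.}
These analyses bound an expected error, and for that purpose some change is unavoidable. We show that plain SGD on a standard Gaussian target has infinite expected KL divergence from the second step on, whatever the stepsizes. The question is therefore whether the bad event is \emph{rare}. Answering it appears circular. The diagonal stays away from zero only if the noise is small. The noise is small only if the divergence and the factor $C$ are controlled. Those in turn are controlled only while the diagonal stays away from zero.

\paragraph{Our approach: three bounds that sustain each other.}
We prove the three bounds together, up to the first time one of them fails. The KL divergence bounds the variance of the target's score, with no convexity or growth assumption. The size of $C$ affects only the tails of the score. Separating the variance from the tails is what permits large stepsizes that do not depend on the curvature. We obtain:
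\begin{itemize}
\item stability and approximate stationarity for every smooth target (Theorem~\ref{thm:stable});
\item simultaneous $\tO(1/\sqrt T)$ and $\tO(\kappa/T)$ rates for the last iterate on log-concave targets (Theorem~\ref{thm:rate});
\item a matching limit on stability: slightly above the stepsize $T^{-1/3}$, the iterates cross the singularity with constant probability and the divergence has a polynomial tail (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

We review here the theory of BBVI and the origins of our tools. Rates are compared in Section~\ref{sec:comparison}.

\citet{domke20} showed that the energy term inherits the smoothness and strong convexity of the target. He identified the entropy as a cause of large jumps in plain gradient descent and proposed projected and proximal remedies. \citet{dgg} and \citet{kim23} turned these into convergence theorems with unbounded noise. \citet{kim23} also studied nonlinear parameterizations of the diagonal, which remove the singularity but can destroy strong convexity. Recently, \citet{vaidyan} proved last-iterate rates for the projected and proximal methods, and \citet{labarriere} addressed the unbounded variance by preconditioning and dynamic batching.

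A second line of work changes the geometry. Bures--Wasserstein methods use Hessians of the target, together with clipping \citep{lambert} or a proximal step \citep{diao}. For natural gradients, \citet{guilmeau} analyze a projected method.

Proving by induction or by a stopping time that the iterates stay where the noise is controlled is a known technique. It appears in \citet{gorbunov} for clipped SGD and in \citet{li23} for generalized smoothness. \citet{lee} use it to remove the projection from TD(0) with a curvature-free stepsize. We use the same kind of localization, with the additional need to avoid a singularity at finite distance.

The Moreau envelope was used as a potential for SGD by \citet{davis}. We let its parameter shrink with time, which is a version of the moving-comparator argument of \citet{zamani} and \citet{liu}. Geometrically decaying stepsizes were analyzed by \citet{li21}. The concentration of the score behind Lemma~\ref{lem:score} is known \citep[see, e.g.,][]{altschuler}, and our bound on the diagonal is a drift argument in the style of \citet{hajek}.

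\section{Setting and Assumptions}

The target is $\pi\propto e^{-U}$ on $\R^d$. Fix a set of free matrix entries that contains the diagonal and lies in the lower triangle. This covers full-rank, mean-field and structured families. Let $\mathcal P$ set all other entries to zero, and let $\cW$ be the linear space of pairs $w=(m,C)$ with $m\in\R^d$ and $C=\mathcal P(C)$. For $z\sim\mathcal N(0,I_d)$, its Euclidean norm satisfies
\begin{equation}\label{eq:iso}
\|w\|^2=\|m\|^2+\|C\|_F^2=\E\|m+Cz\|^2 .
\end{equation}
The objective is
\[
F(w):=\KL\bigl(\mathcal N(m,CC^\top)\,\|\,\pi\bigr)=\ell(w)-\sum_{i=1}^d\log|C_{ii}|+\text{const},\qquad \ell(w):=\E\,U(m+Cz).
\]
Write $\cD:=\{w\in\cW:C_{ii}>0\text{ for all }i\}$. Given $w_0\in\cD$ and deterministic stepsizes $\eta_t>0$, \emph{plain SGD} draws independent $z_t\sim\mathcal N(0,I_d)$, sets $x_t=m_t+C_tz_t$, and updates
\begin{equation}\label{eq:sgd}
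w_{t+1}=w_t-\eta_tg_t,\qquad
g_t:=\Bigl(\nabla U(x_t),\ \mathcal P\bigl(\nabla U(x_t)z_t^\top\bigr)-\operatorname{diag}(1/C_{t,ii})\Bigr).
\end{equation}
The noise $\xi_t:=g_t-\nabla F(w_t)$ has mean zero given $\cF_t:=\sigma(z_0,\dots,z_{t-1})$. If a diagonal entry becomes exactly zero, the run stops with $F=+\infty$.

\paragraph{Structural assumption.}
\begin{assumption}[Smooth target]\label{ass}
The function $e^{-U}$ is integrable and $\nabla U$ is $M$-Lipschitz.
\end{assumption}
In the \emph{general case} we assume nothing else, and we set $F_\circ:=0$ and $\nu:=-M$. In the \emph{log-concave case}, $U$ is also $\mu$-strongly convex for some $\mu\ge0$. We then set $\kappa:=M/\mu\in[1,\infty]$, $F_\circ:=F_*:=\min_{\cD}F$ and $\nu:=\mu$. The minimum is attained at some $w_*\in\cD$, because a convex $U$ with integrable $e^{-U}$ grows at least linearly.

\paragraph{Constants and structural consequences.}
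The noise level is governed by $J(w):=\E\|\nabla U(m+Cz)\|^2$.

\begin{lemma}[Regularity]\label{lem:reg}
The maps $\nabla\ell$ and $\sqrt J$ are $M$-Lipschitz, and $\|\nabla\ell\|\le\sqrt J$. For $v,w\in\cD$, we have $\ip{\nabla F(w)-\nabla F(v)}{w-v}\ge\nu\|w-v\|^2$.
\end{lemma}

\begin{lemma}[The divergence controls the score]\label{lem:score}
For all $w\in\cD$, we have $J(w)\le4M\,(F(w)-F_\circ+d)$.
\end{lemma}

The first lemma follows from $\ip{\nabla\ell(w)}{(a,A)}=\E\ip{\nabla U(m+Cz)}{a+Az}$, identity~\eqref{eq:iso}, and the convexity of $-\log$. The second is proved in Appendix~\ref{app:tools}.

The initialization enters through any number $B$ with
\begin{equation}\label{eq:B}
B\ \ge\ \max\Bigl\{F(w_0)-F_\circ+d,\ \ M\|C_0\|_{\mathrm{op}}^2,\ \ \max_i\frac1{MC_{0,ii}^2}\Bigr\}.
\end{equation}
For $C_0=M^{-1/2}I_d$ only the first term matters. Suppose in addition that $\mu>0$ and $m_0$ is the mode. Then $\ell(w_0)\le U(m_0)+d/2$ and $\int e^{U(m_0)-U}\le(2\pi/\mu)^{d/2}$. Hence $F(w_0)\le\frac d2\log\kappa$, and we may take $B=d+\frac d2\log\kappa$.

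For a horizon $T\ge2$ and $\delta\in(0,1)$, let $L:=\log(edT/\delta)$. The letter $K$ denotes an absolute constant that may change between occurrences, and $\tO$ hides logarithmic factors.

\paragraph{Moreau envelope.}
For $\lambda>0$ with $1+\nu\lambda>0$ and any $w\in\cW$, let
\[
\Phi_\lambda(w):=\min_{v\in\cD}\Bigl\{F(v)+\frac{\|w-v\|^2}{2\lambda}\Bigr\}.
\]
The function being minimized is strongly convex and tends to infinity at the boundary of $\cD$. It therefore has a unique minimizer $v=\operatorname{prox}_\lambda(w)$, which satisfies $w-v=\lambda\nabla F(v)$. The envelope is used only in the analysis. Unlike $F$, it is finite on the singular set.

\section{Main Results}

We begin with stability, use it to obtain convergence rates, and then show that the stepsize condition cannot be substantially relaxed.

\subsection{High-Probability Stability of Plain SGD}

\begin{theorem}[Stability]\label{thm:stable}
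There is an absolute constant $c_0>0$ such that the following holds under Assumption~\ref{ass}. Let $\eta:=\max_{t<T}\eta_t$ and $S:=M\sum_{t<T}\eta_t$. Set $\rho:=1+S$ in the general case and $\rho:=\sqrt{1+\min\{S,\kappa\}}$ in the log-concave case. Suppose that
\begin{equation}\label{eq:cond}
M\eta\,B\rho L^3\le c_0 .
\end{equation}
Then, with probability at least $1-\delta$, for all $t\le T$,
\[
\min_iC_{t,ii}\ge\frac1{16\sqrt{MB}},\qquad
F(w_t)\le F_\circ+8B+d\log(24B),\qquad
\|w_t-w_0\|\le32\rho\sqrt{\frac BM}.
\]
In the general case, on the same event, the points $v_t:=\operatorname{prox}_{1/(2M)}(w_t)$ satisfy
\[
\sum_{t<T}\eta_t\|\nabla F(v_t)\|^2\le4B,\qquad\text{where }\ \|w_t-v_t\|=\frac{\|\nabla F(v_t)\|}{2M}.
\]
\end{theorem}

For a constant stepsize, \eqref{eq:cond} allows $M\eta\approx(BT)^{-1/2}$ in general and $M\eta\approx(B^2T)^{-1/3}$ for log-concave targets, up to logarithms. Neither choice involves $\mu$. The full proof is in Appendix~\ref{app:stable}.

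\paragraph{Proof Sketch.}
Take $M=1$ and ignore logarithms. Stop the process when $J$ exceeds a multiple of $B$, a diagonal entry falls below a multiple of $B^{-1/2}$, or $\|w_t-w_0\|$ exceeds a multiple of $\rho\sqrt B$. Before this time, each coordinate of the noise has variance $\mathcal O(B)$ and tails of scale $\rho\sqrt B$.

When $C_{ii}\ll B^{-1/2}$, the entropy force $1/C_{ii}$ dominates the mean energy force, which is $\mathcal O(\sqrt B)$. The entry can then approach zero only through a large jump. The condition $\eta\rho\sqrt B\ll B^{-1/2}$ rules this out, and that condition is~\eqref{eq:cond}.

Next, the envelope $\Phi_{1/2}(w_t)-F_\circ$ stays of order $B$. In general it accumulates an error of order $dB\sum_t\eta_t^2$. Under convexity, shrinking the envelope parameter along the run reduces this error to $dB\eta$. Lemma~\ref{lem:score} converts the bound on the envelope into a bound on $J$.

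Finally, the distance travelled grows at most like $S\sqrt B$ in general and like $\sqrt{SB}$ under convexity. So none of the three stopping conditions occurs first.

\subsection{High-Probability Convergence Rate of the Last Iterate}

\begin{theorem}[Last-iterate rate]\label{thm:rate}
In the log-concave case, let $\eta_t=\eta\,T^{-t/T}$ satisfy~\eqref{eq:cond}, and set $D:=\|w_0-w_*\|$. With probability at least $1-\delta$,
\[
F(w_T)-F_*\le\frac{12D^2\log T}{\eta T}\exp\Bigl(-\frac{\mu\eta T}{8\log T}\Bigr)+K\,dBL^6\min\Bigl\{M\eta,\ \frac\kappa T\Bigr\}.
\]
\end{theorem}

The choice $M\eta\approx(BT)^{-1/2}$ gives the rate $\tO\bigl((MD^2+d)\sqrt{B/T}\bigr)$. The same run achieves $\tO(dB\kappa/T)$ once $T\gtrsim B\kappa^2$, up to logarithms. The larger choice $M\eta\approx(B^2T)^{-1/3}$ reaches the fast rate already at $T\gtrsim B\kappa^{3/2}$. Appendix~\ref{app:steps} gives the exact schedules, and Appendix~\ref{app:rate} proves the theorem.

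\paragraph{Proof Sketch of Theorem~\ref{thm:rate}.}
We track $\Phi_{\lambda_t}(w_t)$ with $\lambda_t-\lambda_{t+1}=\eta_t(1+\mu\lambda_{t+1})$. The mean gradient step pays for the decrease of $\lambda_t$, so only the noise can increase this potential. At the start $\lambda_0$ is large, and the potential is within $D^2/(2\lambda_0)$ of $F_*$. At the end $\lambda_T$ is small, and the lower bound on the diagonal makes the envelope comparable to $F$ itself.

\subsection{Lower Bounds}

A failure probability cannot be avoided in the results above.

\begin{proposition}[No guarantee in expectation]\label{prop:inf}
Let $d=1$ and $\pi=\mathcal N(0,1)$. For every $w_0\in\cD$ and all positive stepsizes, $\E F(w_t)=\infty$ for every $t\ge2$.
\end{proposition}

The exponent $1/3$ cannot be improved either.

\begin{theorem}[Instability above $T^{-1/3}$]\label{thm:lower}
Let $T$ be larger than an absolute constant, and let $T^{-1/3}\log T\le\eta\le\log^{-4}T$. Consider the convex, $3$-smooth potential
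\[
U(x)=\tfrac12x_2^2+\tfrac12\bigl(|x_1+x_2|-R\bigr)_+^2,\qquad R:=\tfrac12\sqrt{\eta T},
\]
on $\R^2$. Run~\eqref{eq:sgd} with a full triangular factor and constant stepsize $\eta$ from $w_0=(0,I_2)$. With probability at least $1/40$, some $t\le T$ has $C_{t,22}<0$. Moreover,
\[
\Pr\Bigl\{\max_{t\le T}F(w_t)\ge u\Bigr\}\ge\frac1{\sqrt{Tu}}\qquad\text{for all }u\ge T .
\]
\end{theorem}

For these targets $B=\mathcal O(\log T)$. If instead $\eta\le T^{-1/3}\log^{-3}T$, Theorem~\ref{thm:stable} gives $\max_tF(w_t)=\mathcal O(\log T)$ with probability $1-T^{-k}$, for every fixed $k$ and all large $T$. The two theorems therefore locate the transition up to logarithms.

\paragraph{Proof Sketch of Theorem~\ref{thm:lower}.}
The target is flat in the first coordinate up to a distant wall, so $C_{11}$ grows like $\sqrt{2\eta t}$ while $C_{22}$ stays of order one. The first sample to reach the wall overshoots it by about $R/\log T$. Because the wall is tilted, the resulting gradient moves $C_{22}$ by about $\eta R/\log T$. This exceeds $C_{22}$ once $\eta^3T$ is large. See Appendix~\ref{app:lower}.

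\section{Detailed Comparison with Prior Results}\label{sec:comparison}

We compare bounds for the full-rank family and take $B=\tO(d)$, as for a strongly log-concave target started at its mode. The earlier bounds below hold in expectation for modified algorithms. Ours hold with high probability for~\eqref{eq:sgd}.

\paragraph{Prior work on stability.}
The projected and proximal methods keep the factor nonsingular by construction. We know of no earlier result that does so for plain SGD. Theorem~\ref{thm:stable} shows that a projection onto $\{C_{ii}\ge1/(16\sqrt{MB})\}$ would, with high probability, never be active. Theorem~\ref{thm:lower} shows at which stepsize it becomes active.

\paragraph{Prior work on log-concave targets.}
Let $\bar w$ consist of a mode of $\pi$ and the zero matrix, and let $\bar D:=\|w_*-\bar w\|$. \citet{domke20} shows that $d/M\le\bar D^2\le d/\mu$. For an averaged iterate, \citet{dgg} obtain a rate of order $M(D^2+\bar D^2)\sqrt{d/T}$, and \citet{vaidyan} obtain last-iterate rates of order $\log T/\sqrt T$. Our bound $\tO\bigl((MD^2+d)\sqrt{d/T}\bigr)$ is at least as good as the former, up to logarithms, and needs no projection, proximal step or averaging.

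\paragraph{Prior work on strongly log-concave targets.}
The analyses of \citet{dgg} and \citet{kim23} reach $\mu\E\|w_T-w_*\|^2\le\varepsilon$ with a leading term of $\tO(d\kappa^2\mu\bar D^2/\varepsilon)$ steps, using stepsizes that depend on $\mu$. This lies between $d^2\kappa/\varepsilon$ and its worst-case value $d^2\kappa^2/\varepsilon$. Our leading term is $\tO(d^2\kappa/\varepsilon)$ for every target, and it controls $F(w_T)-F_*$, which is at least $\frac\mu2\|w_T-w_*\|^2$. The saving comes from Lemma~\ref{lem:score}, which replaces $M^2\bar D^2$ by $Md$ in the noise bound. \citet{diao} have a leading term of $\tO(d\kappa/\varepsilon)$ steps, but each step uses a Hessian and $\mathcal O(d^3)$ arithmetic. A step of~\eqref{eq:sgd} uses one gradient and $\mathcal O(d^2)$ arithmetic.

\paragraph{Limitations.}
Our stepsizes use the horizon and upper bounds on $M$ and $B$. We do not treat adaptive stepsizes or data subsampling. Theorem~\ref{thm:lower} concerns stability along the path and its dependence on $T$. It does not exclude recovery after a jump, and it does not show that the dependence on $B$ in~\eqref{eq:cond} is optimal. For targets that are not log-concave, we know only that the critical stepsize lies between $T^{-1/2}$ and $T^{-1/3}$.

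\appendix

\section{Toolkit for the Gradient Noise}\label{app:tools}

The change of variables $x\mapsto\sqrt Mx$ leaves $F$ and $B$ unchanged and maps $(w,\eta_t,\mu)$ to $(\sqrt Mw,M\eta_t,\mu/M)$. We therefore assume $M=1$ in Appendices~\ref{app:tools}--\ref{app:rate}. We also assume~\eqref{eq:cond}. The constant $c_0$ is chosen last, sufficiently small in terms of the absolute constants $K_1$ and $K_2$ below. In particular, $\eta\le c_0/B\le c_0/d\le1/2$.

\subsection{Proof of Lemma~\ref{lem:score}}

\emph{General case.} The map $\Psi(x)=x-\frac12\nabla U(x)$ is a bijection of $\R^d$ with a $2$-Lipschitz inverse. Hence $\int e^{-U\circ\Psi}\le2^d\int e^{-U}$. Smoothness gives $U\circ\Psi\le U-\frac38\|\nabla U\|^2$, so $\E_\pi\exp(\frac38\|\nabla U\|^2)\le2^d$. The Donsker--Varadhan inequality $\E_qf\le\KL(q\|\pi)+\log\E_\pi e^f$ yields $\frac38J(w)\le F(w)+d\log2$.

\emph{Log-concave case.} Let $x=m+Cz$ and $x_*=m_*+C_*z$. The equation $\nabla F(w_*)=0$ gives $\E\nabla U(x_*)=0$. Pairing it with $(0,C_*)$ gives $\E\ip{\nabla U(x_*)}{C_*z}=d$. By co-coercivity of $\nabla U$,
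\[
J(w_*)\le\E\|\nabla U(x_*)-\nabla U(m_*)\|^2\le\E\ip{\nabla U(x_*)-\nabla U(m_*)}{C_*z}=d .
\]
Smoothness and convexity also give
\[
\tfrac12\E\|\nabla U(x)-\nabla U(x_*)\|^2\le\ell(w)-\ell(w_*)-\ip{\nabla\ell(w_*)}{w-w_*}\le F(w)-F_* ,
\]
where the last step uses the convexity of $F-\ell$ on $\cD$. Thus $J(w)\le2d+4(F(w)-F_*)$. \qed

\subsection{Localization and noise bounds}

Set $G:=4\sqrt B$ and $\Gamma:=8\rho G$, and define
\[
\cK:=\Bigl\{w:\ J(w)\le G^2,\ \ \min_iC_{ii}\ge\frac1{4G},\ \ \|w-w_0\|\le\Gamma\Bigr\},\qquad
\tau:=\inf\{t:w_t\notin\cK\}.
\]
By~\eqref{eq:B} and Lemma~\ref{lem:score}, $w_0\in\cK$. The iterates are well defined up to and including time $\tau$. On $\cK$ we have $\|\nabla\ell\|\le G$ and $\|C\|_{\mathrm{op}}\le2\Gamma$. Also, $\Gamma/G\le16T\le16e^L$.

\begin{lemma}[Variance and tails]\label{lem:noise}
There is an absolute constant $K_1$ such that, conditionally on $\cF_t$ and on the event $\{t<\tau\}$:
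\begin{enumerate}
\item[(i)] $\E\exp\ip{\xi_t}{u}\le\exp(K_1G^2L\|u\|^2)$ for every $u\in\cW$ with $\|u\|\le1/(K_1\Gamma L)$;
\item[(ii)] $\E\|g_t\|^2\le K_1dG^2L$ and $\Pr\{\|g_t\|^2>K_1d\Gamma^2L^2\}\le e^{-4L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y:=\|\nabla U(x_t)\|$, and write $\|\cdot\|_p$ for conditional $L^p$ norms. We have $\|Y\|_2\le G$, and $Y$ is $2\Gamma$-Lipschitz in $z_t$. Gaussian concentration gives $\|Y\|_p\le K\Gamma\sqrt p$ for $p\ge2$. Interpolating between $L^2$ and $L^4$,
\[
\|Y\|_{2+2/L}\le G\,(K\Gamma/G)^{2/(L+1)}\le KG .
\]
Let $N$ be the Euclidean norm of any affine function of $z_t$, normalized so that $\|N\|_2=1$. Gaussian moment bounds and Minkowski's inequality give $\|N\|_p\le K\sqrt p$. For an integer $k\ge2$, put $p=(2k-2)(L+1)\le4kL$. H\"older's inequality and $k^k\le e^kk!$ yield
\begin{equation}\label{eq:moments}
\E(YN)^k\le\|Y\|_{2+2/L}^2\,\|Y\|_p^{k-2}\,\|N\|_p^k\le k!\,K^k\,G^2L\,(\Gamma L)^{k-2}.
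\end{equation}

For (i), write $u=(a,A)$ and $X=\ip{\nabla U(x_t)}{a+Az_t}$. Then $\ip{\xi_t}u=X-\E X$, and~\eqref{eq:iso} gives $|X|\le\|u\|YN$ for an $N$ as above. By~\eqref{eq:moments}, for $K_1$ large enough,
\[
\E e^X\le1+\E X+\sum_{k\ge2}\frac{\E|X|^k}{k!}\le\exp\bigl(\E X+K_1G^2L\|u\|^2\bigr).
\]

For (ii), we have $\|g_t\|\le\sqrt{d+1}\,YN+4G\sqrt d$ with $N=\|(1,z_t)\|/\sqrt{d+1}$. The bound on the mean is~\eqref{eq:moments} with $k=2$. The tail bound is Markov's inequality applied to $\|YN\|_{4L}\le\|Y\|_{8L}\|N\|_{8L}\le K\Gamma L$.
\end{proof}

\subsection{A self-bounding recursion}

\begin{lemma}\label{lem:rec}
Let $n\le T$, and let $r_t\ge0$ and $b_t>0$ be deterministic. Let $X_t\ge0$ and $u_t\in\cW$ be adapted, with $X_0$ deterministic. Suppose that for all $t<n\wedge\tau$,
\[
X_{t+1}\le X_t+r_t+\ip{\xi_t}{u_t}+b_t\|g_t\|^2,\qquad\|u_t\|^2\le8b_tX_t .
\]
Then, with probability at least $1-(T+2)e^{-4L}$, all $t\le n\wedge\tau$ satisfy
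\[
X_t\le H:=2X_0+2\sum_{s<n}r_s+K_2\,d\Bigl(G^2L^2\sum_{s<n}b_s+\Gamma^2L^4\max_{s<n}b_s\Bigr),
\]
where $K_2$ is an absolute constant.
\end{lemma}

\begin{proof}
We take $K_2$ large in terms of $K_1$. Let $\sigma:=n\wedge\tau\wedge\inf\{t:X_t>H\}$, $b:=\max_sb_s$ and $\theta:=32L/H$. For $t<\sigma$, we have $\theta\|u_t\|\le32L\sqrt{8b/H}\le1/(K_1\Gamma L)$. Applying Lemma~\ref{lem:noise}(i) successively gives
\[
\E\exp\Bigl(\theta\sum_{t<\sigma}\ip{\xi_t}{u_t}\Bigr)\le\exp\Bigl(8K_1\theta^2G^2LH\sum_{t<n}b_t\Bigr).
\]
By Markov's inequality, outside an event of probability $e^{-4L}$,
\[
\sum_{t<\sigma}\ip{\xi_t}{u_t}\le\frac H8+256K_1G^2L^2\sum_{t<n}b_t\le\frac H4 .
\]

Next, let $A:=K_1d\Gamma^2L^2b$ and $V_t:=\mathbf 1\{t<\sigma\}\min\{b_t\|g_t\|^2,A\}$. Since $e^x\le1+2x$ on $[0,1]$, Lemma~\ref{lem:noise}(ii) gives $\E[e^{V_t/A}\mid\cF_t]\le\exp(2K_1dG^2Lb_t/A)$. Hence, outside an event of probability $e^{-4L}$,
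\[
\sum_{t<n}V_t\le2K_1dG^2L\sum_{t<n}b_t+4LA\le\frac H4 .
\]
By Lemma~\ref{lem:noise}(ii) again, the truncation at $A$ is active at some $t<\sigma$ with probability at most $Te^{-4L}$.

Outside these three events, summing the recursion gives $X_\sigma\le H/2+H/4+H/4=H$. Therefore $\sigma=n\wedge\tau$, and $X_t\le H$ for all $t\le\sigma$.
\end{proof}

\subsection{One step of the envelope}

\begin{lemma}\label{lem:env}
Let $w_t\in\cD$, $0<\lambda'\le\lambda\le2\lambda'$ and $1+\nu\lambda>0$. Put $p=\nabla F(\operatorname{prox}_\lambda(w_t))$, $u=-\eta_t\lambda p/\lambda'$ and $b=\eta_t^2/(2\lambda')$. Then $\|u\|^2\le8b\,(\Phi_\lambda(w_t)-F_\circ)$ and
\[
\Phi_{\lambda'}(w_{t+1})\le\Phi_\lambda(w_t)-\frac\lambda{\lambda'}\Bigl(\eta_t(1+\nu\lambda)-\frac{\lambda-\lambda'}2\Bigr)\|p\|^2+\ip{\xi_t}u+b\|g_t\|^2 .
\]
\end{lemma}

\begin{proof}
Let $v=\operatorname{prox}_\lambda(w_t)$, so that $w_t-v=\lambda p$ and $\Phi_\lambda(w_t)=F(v)+\frac\lambda2\|p\|^2$. The first claim follows from $\|u\|^2=2b(\lambda/\lambda')\lambda\|p\|^2$ and $F(v)\ge F_\circ$. For the second, using $v$ as a candidate minimizer gives
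\[
\Phi_{\lambda'}(w_{t+1})\le F(v)+\frac{\|\lambda p-\eta_tg_t\|^2}{2\lambda'} .
\]
Expand the square, write $g_t=\nabla F(w_t)+\xi_t$, and use $\ip{\nabla F(w_t)}p\ge(1+\nu\lambda)\|p\|^2$, which follows from Lemma~\ref{lem:reg}.
\end{proof}

\section{Stability: Proof of Theorem~\ref{thm:stable}}\label{app:stable}

We show that, with high probability, each condition defining $\cK$ holds at all times $t\le T\wedge\tau$, including the exit time.

\subsection{The score}

We claim that, outside an event of probability $T(T+2)e^{-4L}$,
\begin{equation}\label{eq:envbound}
\Phi_{1/2}(w_t)-F_\circ+d\le2B\qquad\text{for all }t\le T\wedge\tau .
\end{equation}

\emph{General case.} Apply Lemma~\ref{lem:env} with $\lambda=\lambda'=1/2$ and $\nu=-1$. The process
\[
X_t:=\Phi_{1/2}(w_t)+\frac12\sum_{s<t}\eta_s\|\nabla F(v_s)\|^2
\]
then satisfies the hypothesis of Lemma~\ref{lem:rec} with $n=T$, $r_t=0$ and $b_t=\eta_t^2$. Here $\sum_tb_t\le\eta\rho$.

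\emph{Log-concave case.} Fix $1\le n\le T$ and let $\lambda_t:=\frac12+\sum_{s=t}^{n-1}\eta_s$. By Lemma~\ref{lem:env}, the process $X_t:=\Phi_{\lambda_t}(w_t)-F_*$ satisfies the same hypothesis with $r_t=0$ and $b_t=\eta_t^2/(2\lambda_{t+1})$. Here
\[
\sum_{t<n}b_t\le\eta\sum_{t<n}\frac{\lambda_t-\lambda_{t+1}}{\lambda_t}\le\eta\log(1+2S)\le\eta L .
\]
We use the conclusion at $t=n$, where $\lambda_n=1/2$, and take a union bound over $n$.

In both cases $X_0\le F(w_0)-F_\circ\le B-d$ and $\max_tb_t\le\eta^2$. By~\eqref{eq:cond}, the bound of Lemma~\ref{lem:rec} is
\[
H\le2(B-d)+K_2d\,(16c_0+1024c_0^2)\le2B-d .
\]
This proves~\eqref{eq:envbound}. With $v=\operatorname{prox}_{1/2}(w_t)$, Lemmas~\ref{lem:reg} and~\ref{lem:score} now give
\[
J(w_t)\le2J(v)+2\|w_t-v\|^2\le8\bigl(\Phi_{1/2}(w_t)-F_\circ+d\bigr)\le G^2 .
\]

\subsection{The diagonal}

Fix $i$. Write $y_t:=C_{t,ii}$, and let $h_t$ and $\zeta_t$ be the corresponding coordinates of $\nabla\ell(w_t)$ and $\xi_t$. For $t<\tau$,
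\[
y_{t+1}=y_t+\eta_t\,(1/y_t-h_t-\zeta_t),\qquad|h_t|\le G .
\]
Let $\theta:=32GL$. By~\eqref{eq:cond}, $\theta\eta\le1/(K_1\Gamma L)$. Since $G\le\Gamma$, Lemma~\ref{lem:noise}(i) gives $\E[e^{\theta\eta_t\zeta_t}\mid\cF_t]\le e^{\theta\eta_tG}$ on $\{t<\tau\}$. Apply the maximal inequality for nonnegative supermartingales from each starting time $s$ and for each $i$. Outside an event of probability $dTe^{-4L}$,
\[
\sum_{r=s}^{t-1}\eta_r(\zeta_r-G)\le\frac{4L}\theta=\frac1{8G}\qquad\text{for all }s<t\le T\wedge\tau .
\]

Given $t\le T\wedge\tau$, let $s\le t$ be the last time with $y_s\ge1/(2G)$. It exists by~\eqref{eq:B}, and we may assume $s<t$. For $s<r<t$ we have $0<y_r<1/(2G)$, so $1/y_r-h_r\ge G$. At $r=s$ we have $1/y_s-h_s\ge-G$. Since $\eta G^2\le16c_0\le1/16$,
\[
y_t\ge\frac1{2G}-2\eta G-\frac1{8G}\ge\frac1{4G}.
\]

\subsection{The distance travelled}

First suppose that the target is log-concave and $\kappa<S$. With $v=\operatorname{prox}_{1/2}(w_t)$, strong convexity and~\eqref{eq:envbound} give
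\[
\|w_t-w_0\|\le\|w_t-v\|+\|v-w_*\|+\|w_*-w_0\|\le\sqrt{2B}+\sqrt{4B\kappa}+\sqrt{2B\kappa}\le\Gamma .
\]

In the remaining cases $S\le\rho^2$. Let $X_t:=\|w_t-w_0\|^2$, $u_t:=-2\eta_t(w_t-w_0)$ and $b_t:=\eta_t^2$. Then $\|u_t\|^2=4b_tX_t$ and
\[
X_{t+1}=X_t+2\eta_t\ip{\nabla F(w_t)}{w_0-w_t}+\ip{\xi_t}{u_t}+b_t\|g_t\|^2 .
\]
Let $t<\tau$. In the log-concave case, $\ip{\nabla F(w_t)}{w_0-w_t}\le F(w_0)-F_*\le B$, and we take $r_t=2\eta_tB$. In the general case,
\[
\ip{\nabla F(w_t)}{w_0-w_t}\le G\Gamma+\sum_i\Bigl(1-\frac{C_{0,ii}}{C_{t,ii}}\Bigr)\le G\Gamma+B,
\]
and we take $r_t=2\eta_t(G\Gamma+B)$. In that case $4SG\Gamma\le\Gamma^2/2$, because $S\le\rho$. Thus $2\sum_tr_t\le\Gamma^2/2+4SB$ in both cases.

By~\eqref{eq:cond}, $K_2dL^2\eta\le1$ and $K_2dL^4\eta^2\le1/4$. Outside an event of probability $(T+2)e^{-4L}$, Lemma~\ref{lem:rec} therefore gives, for all $t\le T\wedge\tau$,
\[
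X_t\le\frac{\Gamma^2}2+4SB+G^2S+\frac{\Gamma^2}4\le\frac34\Gamma^2+20\rho^2B\le\Gamma^2 .
\]

\subsection{Closing the argument}

The excluded events have total probability at most $\bigl((T+1)(T+2)+dT\bigr)e^{-4L}\le\delta/2$. Outside them, $w_{T\wedge\tau}\in\cK$, which forces $\tau>T$. This proves the bounds on the diagonal and on the distance. The stationarity bound follows from $X_T\le2B$ in the general case of the first step.

It remains to bound $F(w_t)$. Let $v=\operatorname{prox}_{1/2}(w_t)$ and $a=\|w_t-v\|\le\sqrt{2B}$. Smoothness gives $\ell(w_t)-\ell(v)\le Ga+a^2/2$. Each diagonal entry of $v$ is at most $1+4Ga$ times that of $w_t$. Hence
\[
F(w_t)-F_\circ\le F(v)-F_\circ+\frac{a^2}2+Ga+d\log(1+4Ga)\le8B+d\log(24B).\qquad\qed
\]

\section{Convergence Rates: Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Write $\gamma:=(\log T)/T$, so that $\eta_t=\eta e^{-\gamma t}$ for $0\le t\le T$. Define
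\[
\lambda_T:=2\eta,\qquad\lambda_t:=\lambda_{t+1}+\eta_t(1+\mu\lambda_{t+1}).
\]
Then $\lambda_{t+1}\le\lambda_t\le2\lambda_{t+1}$. By Lemma~\ref{lem:env}, the process $X_t:=\Phi_{\lambda_t}(w_t)-F_*$ satisfies the hypothesis of Lemma~\ref{lem:rec} with $r_t=0$ and $b_t=\eta_t^2/(2\lambda_{t+1})\le\eta_t^2/\lambda_t$. The event of that lemma and the event of Appendix~\ref{app:stable} hold together with probability at least $1-\delta$. We work on their intersection, where $\tau>T$.

\subsection{The initial term}

Since $\eta_s-\eta_{s+1}\le\gamma\eta_s$, we have $S\ge(\eta-\eta_T)/\gamma\ge\eta T/(2\log T)$. Also $\lambda_0\ge S$ and
\[
1+\mu\lambda_0\ge\prod_{t<T}(1+\mu\eta_t)\ge e^{\mu S/2}.
\]
The inequality $e^x-1\ge xe^{x/2}$ for $x\ge0$ then gives $\lambda_0\ge\frac S2e^{\mu S/4}$. Therefore
\[
2X_0\le\frac{D^2}{\lambda_0}\le\frac{4D^2\log T}{\eta T}\exp\Bigl(-\frac{\mu\eta T}{8\log T}\Bigr).
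\]

\subsection{The noise term}

We have $\eta_T/\gamma=\eta/\log T\le2\eta$, so $\lambda_t\ge2\eta+(\eta_t-\eta_T)/\gamma\ge\eta_t/\gamma$. It follows that $\lambda_{s+1}\ge\eta_s/(2\gamma)$. Using $\eta_s^2-\eta_{s+1}^2\le2\gamma\eta_s^2$ and $\mu\le1$,
\[
\lambda_t\ge2\eta+\frac\mu{2\gamma}\sum_{s=t}^{T-1}\eta_s^2\ge2\eta+\frac{\mu(\eta_t^2-\eta_T^2)}{4\gamma^2}\ge\frac{\mu\eta_t^2}{4\gamma^2}.
\]
Thus $b_t\le b:=\min\{\gamma\eta,4\gamma^2\kappa\}$. Since $\Gamma^2\le128G^2T$, the last term of $H$ in Lemma~\ref{lem:rec} is at most
\[
KdBL^4\,Tb\le KdBL^6\min\{\eta,\kappa/T\}.
\]

\subsection{From the envelope to the objective}

Let $\lambda=2\eta$, $v=\operatorname{prox}_\lambda(w_T)$ and $p=\nabla F(v)$. Monotonicity of $\nabla F$ gives $\|p\|\le\|\nabla F(w_T)\|\le5G\sqrt d$. Hence $\|w_T-v\|=\lambda\|p\|\le G$ and $\|\nabla\ell(v)\|\le2G$.

Each diagonal coordinate of $p$ is at most $2G$, since the entropy contributes a negative amount. Each diagonal entry of $v=w_T-\lambda p$ is therefore at least $1/(4G)-4\eta G\ge1/(8G)$. On the segment from $v$ to $w_T$, the gradient of $F$ is thus Lipschitz with constant $1+64G^2\le1/\lambda$. It follows that
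\[
F(w_T)-F_*\le F(v)-F_*+\tfrac32\lambda\|p\|^2\le3X_T .
\]
Inserting the two bounds above into $X_T\le H$ proves the theorem. \qed

\section{Explicit Stepsize Schedules}\label{app:steps}

\begin{corollary}
Let $\beta:=c_0/(2BL^3)$, assume $T\ge1/\beta$, and use $\eta_t=\eta\,T^{-t/T}$. Each bound below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Let $M\eta=\sqrt{\beta/T}$. In the general case, $\min_{t<T}\|\nabla F(v_t)\|^2=\tO(MB^{3/2}/\sqrt T)$. In the log-concave case, $F(w_T)-F_*=\tO\bigl((MD^2+d)\sqrt{B/T}\bigr)$. If also $\beta T\ge64\kappa^2\log^4T$, then $F(w_T)-F_*\le KdBL^6\kappa/T$.
\item[(ii)] In the log-concave case, let $M\eta=(\beta^2/T)^{1/3}$. If $\beta T\ge(8\kappa)^{3/2}\log^3T$, then $F(w_T)-F_*\le KdBL^6\kappa/T$. In particular, $\tO(dB\kappa/\varepsilon+B\kappa^{3/2})$ steps suffice for excess divergence $\varepsilon$.
\end{enumerate}
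\end{corollary}

\begin{proof}
Both choices satisfy $M\eta\le\beta$ and $S\le M\eta T$. In (i), $M\eta\rho\le M\eta+(M\eta)^2T\le2\beta$. In (ii), $M\eta\rho\le M\eta+(M\eta)^{3/2}\sqrt T\le2\beta$. So~\eqref{eq:cond} holds.

The first two bounds in (i) follow from Theorems~\ref{thm:stable} and~\ref{thm:rate}, together with $\sum_t\eta_t\ge\eta T/(2\log T)$. Each of the two lower bounds on $\beta T$ is equivalent to $\mu\eta T\ge8\log^2T$. Since $D^2\le2B/\mu$, the first term in Theorem~\ref{thm:rate} is then at most $KB/T$.
\end{proof}

\section{Lower Bounds: Proofs of Proposition~\ref{prop:inf} and Theorem~\ref{thm:lower}}\label{app:lower}

Both proofs use the elementary inequality
\begin{equation}\label{eq:klg}
\KL\bigl(\mathcal N(a,s^2)\,\|\,\mathcal N(0,1)\bigr)\ge\tfrac12(s^2-1-\log s^2)\ge\tfrac14s^2-1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:inf}}

From a state $(m,c)$ with $c\ne0$, a step of size $\eta$ produces the scale
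\[
c'=c+\eta/c-\eta(m+cz)z .
\]
This is a quadratic in $z$ whose constant and leading coefficients have opposite signs, so it has a real root. Consequently $c'\ne0$ almost surely, while $\Pr\{|c'|\le\epsilon\}\ge a\epsilon$ for some $a>0$ and all small $\epsilon$. Hence $\E[c'^{-2}]=\infty$.

After another step, of size $\eta'$, the scale $c''$ has conditional mean $(1-\eta')c'+\eta'/c'$. By Jensen's inequality, $\E[c''^2]=\infty$. Apply this conditionally on $w_{t-2}$ and use~\eqref{eq:klg}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All asymptotic notation refers to $T\to\infty$, uniformly over the allowed values of $\eta$. Note that $R\ge T^{1/3}/2$ and $\eta R\ge\frac12\log^{3/2}T$.

\paragraph{Before the wall is reached.}
Run an auxiliary copy of~\eqref{eq:sgd} with the same $z_t$ and the potential $x_2^2/2$. Let $\sigma$ be the first time its sample satisfies $|x_1+x_2|>R$. The original and auxiliary iterates agree up to and including time $\sigma$.

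In the auxiliary run $m_{t,1}=0$, and $a_t:=C_{t,11}$ obeys $a_{t+1}=a_t+\eta/a_t$. Therefore
\[
1+2\eta t\le a_t^2\le1+3\eta t .
\]
The second row $(m_{t,2},C_{t,21},C_{t,22})$ evolves exactly as it would for a standard Gaussian target. Apply Theorem~\ref{thm:stable} to that target, with $M=\kappa=1$, $B=2$ and $\delta=1/10$. With probability at least $9/10$, for all $t\le T$,
\begin{equation}\label{eq:row}
C_{t,22}\ge1/65,\qquad\|(m_{t,2},C_{t,21},C_{t,22})\|\le65 .
\end{equation}
Call $t$ \emph{regular} if~\eqref{eq:row} holds at time $t$ and $a_t\ge R/(4\sqrt{\log T})$.

With probability $1-o(1)$, we have $\|z_t\|\le2\sqrt{\log T}$ for all $t<T$, and $z_{t,1}\ge1$ for some $t\in[T/2,T-2]$. Assume these events and~\eqref{eq:row}. Then $|x_{t,2}|=\mathcal O(\sqrt{\log T})$ throughout. The wall is not reached while $a_t<R/(4\sqrt{\log T})$, since then $|x_{t,1}|\le R/2$. It is reached by time $T-2$, since $a_t\ge2R$ for $t\ge T/2$. Hence
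\begin{equation}\label{eq:regular}
\Pr\{\sigma\le T-2\text{ and }\sigma\text{ is regular}\}\ge1/2 .
\end{equation}

\paragraph{The overshoot.}
Fix $t\le T-2$ and condition on $\cF_t$, on the event that $t$ is regular and $\sigma\ge t$. We drop the index $t$. The variable
\[
y:=x_1+x_2=m_2+\alpha z_1+C_{22}z_2,\qquad\alpha:=a_t+C_{21},
\]
is Gaussian with standard deviation $s\in[R/(5\sqrt{\log T}),4R]$. Condition further on $y>R$. The case $y<-R$ is identical after changing the signs of $m_2$ and $z$.

The overshoot is $h:=y-R=s(\zeta-r)$, where $\zeta$ is a standard normal conditioned to exceed $r:=(R-m_2)/s\in[0,6\sqrt{\log T}]$. The Mills ratio bound shows that the density of $\zeta-r$ is at most $1+r\le7\sqrt{\log T}$. Log-concavity of the normal tail gives $\Pr\{\zeta-r>1\}\le1/3$. So $\zeta-r$ lies in $[1/(42\sqrt{\log T}),1]$ with conditional probability at least $1/2$, and then
\begin{equation}\label{eq:over}
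\frac R{210\log T}\le h\le4R .
\end{equation}
In particular, $\eta h\to\infty$.

\paragraph{Crossing the singularity.}
Condition on a value of $y$ satisfying~\eqref{eq:over}. Then $z_2$ is Gaussian with mean $C_{22}(y-m_2)/s^2=o(1)$ and variance $\alpha^2/s^2=1-o(1)$. Its density on $[0,1]$ is therefore at least $1/5$.

For $z_2\in[0,1]$, we have $z_1=(y-m_2-C_{22}z_2)/\alpha=\mathcal O(\sqrt{\log T})$. Thus $x_2$ is an affine function of $z_2$ with bounded slope, and $|x_2|=o(h)$. The next value of $C_{22}$ is
\[
\psi(z_2)=C_{22}+\eta/C_{22}-\eta(x_2+h)z_2 .
\]
For large $T$, this function satisfies
\[
\psi(0)\ge1/65,\qquad\psi\le-1\ \text{ on }[1/2,1],\qquad|\psi'|\le2\eta h\le8\eta R\ \text{ on }[0,1].
\]
Hence $C_{t+1,22}<0$ with conditional probability at least $1/10$. Summing over the disjoint events $\{\sigma=t\}$ and using~\eqref{eq:regular} and~\eqref{eq:over} gives probability at least $\frac12\cdot\frac12\cdot\frac1{10}=\frac1{40}$.

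\paragraph{The tail.}
Let $u\ge T$ and $\epsilon:=\eta/(4\sqrt u)$. The function $\psi$ crosses the interval $[-\epsilon,\epsilon]$, so $\{|\psi|\le\epsilon\}$ has length at least $2\epsilon/(8\eta R)$ in $[0,1]$. Its conditional probability is thus at least $1/(80R\sqrt u)$.

On this event $\|w_{t+1}\|=\mathcal O(R)$, because $\|\nabla U(x_t)\|=\mathcal O(R)$ and $\eta\|z_t\|=o(1)$. The random part $\eta\,\partial_2U(x_{t+1})z_{t+1,2}$ of the next update then has mean absolute value $\mathcal O(\eta R)=o(\sqrt T)$. With conditional probability at least $1/2$ it is at most $\sqrt T$ in absolute value, in which case
\[
|C_{t+2,22}|\ge\eta/\epsilon-\sqrt T\ge3\sqrt u .
\]
Under $\pi$, the coordinate $x_2$ is standard normal, as the substitution $(x_1,x_2)\mapsto(x_1+x_2,x_2)$ shows. The data-processing inequality and~\eqref{eq:klg} give $F(w_{t+2})\ge9u/4-1\ge u$. Summing over $t$ as before,
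\[
\Pr\Bigl\{\max_{t\le T}F(w_t)\ge u\Bigr\}\ge\frac1{640R\sqrt u}=\frac1{320\sqrt{\eta Tu}}\ge\frac1{\sqrt{Tu}} .\qquad\qed
\]

\end{document}
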